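# A Note on Speed Scaling with Precedence Constraints without Convex Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study makespan minimization for precedence-constrained jobs on $m$ speed scalable processors that share an energy budget, with power function $P(s)=s^\alpha$, $\alpha>1$. The approximation ratios $2$ for arbitrary release dates and $2-\frac1m$ for a common release date are obtained in [Bampis et al., SPAA 2014] by solving a convex program. We prove both ratios by elementary means. The algorithms repeat list scheduling, each time shifting power towards the chain of jobs responsible for the idle time. Their analysis needs only Hölder's inequality and the inequality of arithmetic and geometric means. With release dates, we also obtain the ratio $2-\frac1m+\varepsilon$ from $O(m/\varepsilon^2)$ list schedules. Running times count arithmetic operations and powers of real numbers at unit cost.

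**Categories and Subject Descriptors**

F.2.2 [**Analysis of algorithms and problem complexity**]: Sequencing and scheduling

**Keywords**

Speed scaling; List scheduling; Approximation algorithms

## 1. INTRODUCTION

A processor can save energy by slowing down. In the *speed scaling* model of Yao et al. [12], a processor at speed $s$ draws power $s^\alpha$, for a constant $\alpha>1$. With a fixed supply of energy, a scheduler that wants to finish early must therefore decide which jobs deserve to run fast.

Pruhs et al. [9] studied this question for precedence-constrained jobs on $m$ processors and obtained a ratio polylogarithmic in $m$. Bampis et al. [1, Theorem 2 and Corollary 1] proved the ratio $2$ with release dates and $2-\frac1m$ without them. The latter equals Graham's ratio [4] for fixed processing times. They find the processing times from a convex relaxation, which they reformulate to polynomial size, and then apply list scheduling. The simplest proof we know is an earlier one by Felber and Meyerson [2], for the case without release dates. It starts directly from a compact convex program and, as its authors point out, holds up to an error $\varepsilon$ caused by the solver. Simon et al. [11] use the same two steps for a version with a deadline.

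These proofs are short on the page because they leave the choice of speeds to a general algorithm for convex optimization. In this note we show that no such algorithm is needed. A list schedule exhibits a chain of jobs that accounts for its idle time, and it suffices to give this chain more weight and try again. The speeds come from an explicit formula, and a recurrence of a few lines replaces the relaxation and the theory needed to solve it. This is the sense in which the proof is simpler. It is complete as written, including the analysis of list scheduling.

The tools have well-known origins. The chain is Graham's [4], and list scheduling with release dates is also classical (see [5]). The recurrence of Section 2 is the follow-the-leader argument of online learning [6, 10]. The update of Section 3 is a Frank–Wolfe type step [3], and its speed rule is in the spirit of the constant power schedules of [9]. Reweighting has long been used to solve or bypass linear programs [8, 13], also in scheduling [7]. The contribution here is to let the list schedules drive the reweighting, and to choose the speeds so that the iteration loses nothing in the ratio.

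#### Organization of the Paper.

Section 2 allows arbitrary release dates and proves the ratio $2-\frac1m+\varepsilon$, hence the ratio $2$. Section 3 removes the $\varepsilon$ when the release dates are equal. Section 4 contains closing remarks.

## 2. PRECEDENCE CONSTRAINTS

In this section we treat the problem with arbitrary release dates, which is called $\mathrm{PREC}_S$ in [1].

#### Problem Statement and Notation.

Each job $j\in\mathcal J=\{1,\dots,n\}$ has work $w_j>0$ and release date $r_j\ge0$. It must run without interruption on one of $m$ processors, after its release date and after the completion of its predecessors in a given acyclic digraph. A schedule is feasible if, in addition, it uses energy at most $E$. We write $OPT$ for the least makespan of a feasible schedule, and we may assume $m\le n$.

Arithmetic operations, comparisons and powers of real numbers have unit cost. Some such convention is implicit in the result itself, since for $m=1$ the ratio $2-\frac1m$ asks for the optimum, which may be irrational.

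A *chain* $K$ is a path of the digraph, and $r(K)$ is the release date of its first job. For a vector $z$ and a set $S$ of jobs, let $z(S)=\sum_{j\in S}z_j$. By convexity, the cheapest way to execute $j$ in time $z_j$ is at constant speed. Accordingly, we call a vector $z>0$ of processing times *affordable* if $\sum_j w_j^\alpha z_j^{1-\alpha}\le E$. The processing times $x^*$ of an optimal schedule are affordable, and for every chain $K$,

$$x^*(\mathcal J)\le m\cdot OPT,\qquad r(K)+x^*(K)\le OPT. \tag{1}$$

#### Algorithm's Ingredients.

A job becomes *available* once it is released and its predecessors are complete. A *list schedule* is a schedule built by the following rule, at any speeds.

**Algorithm 1**

1. Whenever a processor is idle and an available job has not been started, start such a job on that processor.

**LEMMA 1** (Graham [4]). *Every list schedule has a chain $K$ such that, at each moment from $r(K)$ until the schedule ends, all processors are busy or a job of $K$ is running.*

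PROOF. Begin with a job that finishes last. As long as the first job of the chain becomes available later than its release date, prepend the predecessor whose completion made it available. The intervals from availability to completion of the jobs of $K$ cover the time from $r(K)$ to the end. Within its interval a job either runs or waits, and it waits only when all processors are busy. □

The second ingredient is a formula for the best use of the budget when the processing times are given weights $q_j>0$. Put

$$\beta=1-\frac1\alpha,\qquad D(q)=\sum_j w_jq_j^\beta,\qquad x_j(q)=\frac{w_j}{q_j^{1/\alpha}}\left(\frac{D(q)}{E}\right)^{\frac1{\alpha-1}}.$$

**LEMMA 2.** *Every affordable $z$ satisfies $D(q)\le(q\cdot z)^\beta E^{1-\beta}$. The vector $x(q)$ is affordable and minimizes $q\cdot z$ over all affordable $z$.*

PROOF. By Hölder's inequality,

$$D(q)=\sum_j(q_jz_j)^\beta\,(w_j^\alpha z_j^{1-\alpha})^{1-\beta}\le(q\cdot z)^\beta E^{1-\beta}.$$

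Substituting $z=x(q)$ gives energy exactly $E$ and equality above. □

The last ingredient is the usual bound for list scheduling, written as an affine function. Given a list schedule, let $t\ge0$ be the earliest time from which at least one processor is busy at every moment until the end. Let $B$ be the set of jobs started at or after $t$, let $K$ be the chain of Lemma 1, and define

$$f(z)=t+z(B)+(m-1)\bigl(r(K)+z(K)\bigr).$$

**LEMMA 3.** *If the list schedule has processing times $x$ and makespan $C$, then $mC\le f(x)$ and $f(x^*)\le(2m-1)\,OPT$.*

PROOF. By Lemma 1, $t\le r(K)$. During $[t,C)$ at most $m-1$ processors are idle at once, and idleness occurs only before $r(K)$ or while a job of $K$ runs. Hence

$$m(C-t)\le x(B)+(m-1)\bigl(r(K)-t+x(K)\bigr),$$

which is the first claim.

Let $j$ be a job of $B$ that starts first in the optimal schedule, so that no predecessor of $j$ is in $B$. If $t>0$, then just before $t$ the list schedule has completed these predecessors and has all processors idle, yet it does not start $j$. Thus $r_j\ge t$, which also holds if $t=0$. It follows that $x^*(B)\le m(OPT-t)$, and (1) gives the second claim. □

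#### The Algorithm.

An integer $k\ge1$ controls the accuracy.

**Algorithm 2**

1. Set $q_j=km$ for every job $j$.
2. Repeat $N=mk^2$ times:
   - Run Algorithm 1 with processing times $x(q)$, and find $B$ and $K$.
   - Add $1$ to $q_j$ for each $j\in B$, and add $m-1$ to $q_j$ for each $j\in K$.
3. Return the shortest schedule found.

**THEOREM 1.** *For $P(s)=s^\alpha$ and arbitrary release dates, Algorithm 2 returns a feasible schedule of makespan at most $(2-\frac1m+\frac4k)\,OPT$.*

PROOF. All the schedules are feasible by Lemma 2. Let $q^i$ be the weight vector after $i$ rounds and let $x^i=x(q^i)$. Round $i$ uses $x^{i-1}$. Denote its makespan by $C_i$ and its affine function by $f_i$. The function

$$F_i(z)=km\cdot z(\mathcal J)+f_1(z)+\dots+f_i(z)$$

equals $q^i\cdot z$ plus a constant, so $x^i$ minimizes it over the affordable vectors.

A round multiplies each weight by a factor between $1$ and $1+\frac1k$. In particular, $D(q)$ does not decrease, so the formula for $x(q)$ gives $x^i\ge\frac k{k+1}x^{i-1}$. The coefficients and the constant term of $f_i$ are nonnegative, and therefore Lemma 3 yields

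$$F_i(x^i)=F_{i-1}(x^i)+f_i(x^i)\ge F_{i-1}(x^{i-1})+\tfrac k{k+1}\,mC_i .$$

Summing over the rounds, and using (1) and Lemma 3, we get

$$\tfrac k{k+1}\,Nm\min_iC_i\le F_N(x^N)\le F_N(x^*)\le\bigl(km^2+N(2m-1)\bigr)\,OPT.$$

The ratio is thus at most $(1+\frac1k)(2-\frac1m+\frac1k)\le2-\frac1m+\frac4k$. □

The choice $k=4m$ gives the first of the two ratios of [1].

**COROLLARY 1.** *For $P(s)=s^\alpha$ and arbitrary release dates, a $2$-approximate schedule for $\mathrm{PREC}_S$ is found by $16m^3$ rounds of list scheduling.*

## 3. A COMMON RELEASE DATE

In this section we prove the ratio $2-\frac1m$ with no error term, using only Lemmas 1 and 2. The bound for list scheduling is wasteful whenever more than one and fewer than $m$ jobs are running. We call such moments *mixed*. The weights will determine the speeds only at mixed moments, where this waste pays for their inaccuracy.

#### Problem Statement.

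All jobs now have the same release date. We may take it to be $0$, since adding a constant to both makespans can only improve the ratio. The works are given as rational numbers. Multiplying them by $c$ multiplies all processing times by $c^{\alpha/(\alpha-1)}$ at equal energy, so we may assume that they are positive integers. Let $W$ be their sum.

#### Algorithm's Ingredients.

We set the budget aside until the last step. The *cost* of a schedule with makespan $C$ and energy $\mathcal E$ is

$$\Phi=\beta\,mC+(1-\beta)\,\mathcal E .$$

Multiplying all times by $\gamma$ multiplies the energy by $\gamma^{1-\alpha}$. This leaves $(mC)^\beta\mathcal E^{1-\beta}$ unchanged, and this product is at most $\Phi$ by the weighted AM–GM inequality. It therefore suffices to find a schedule of cost at most

$$H=\bigl((2m-1)\,OPT\bigr)^\beta E^{1-\beta},$$

because after rescaling to energy $E$ its makespan is at most $(2-\frac1m)\,OPT$.

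At power $p$, a unit of work takes time $p^{\beta-1}$ and energy $p^\beta$. If it is charged $\beta a$ per unit of time and $1-\beta$ per unit of energy, it pays

$$g(p,a)=\beta a\,p^{\beta-1}+(1-\beta)\,p^\beta .$$

The function $g$ is affine in $a$, and by AM–GM again,

$$g(p,a)\ge a^\beta=g(a,a). \tag{2}$$

#### The Algorithm.

Let $\delta=\beta^2/m^2$.

**Algorithm 3**

1. Set $q_j=1$ for every job $j$.
2. Repeat $N=\lceil m\ln(mW/\delta)\rceil$ times:
   - Run Algorithm 1. A running job $j$ gets power $1$ when all processors are busy, power $m$ when it runs alone, and power $p_j=(1-\frac1m)q_j+1$ at mixed moments.
   - Find the chain $K$ of Lemma 1. Set $a_j=m$ for $j\in K$ and $a_j=1$ for $j\notin K$.
   - Replace $q$ by $q'=(1-\frac1m)q+\frac1m a$.
3. Take the schedule of least cost, rescale its time so that it uses energy $E$, and return it.

Speeds change only when a job completes. If constant speeds are preferred, each job can be given its average speed at the end, which does not increase the energy.

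All weights and powers in Step 2 lie in $[1,m]$. By (1), the all-ones vector and every vector $a$ have scalar product at most $(2m-1)\,OPT$ with $x^*$, and so do their convex combinations. Hence, by Lemma 2, throughout the algorithm

$$D(a)\le H\qquad\text{and}\qquad D(q)\le H. \tag{3}$$

**LEMMA 4.** *In every round, $\Phi\le H$ or $\Phi+\delta\le\sum_jw_j\,g(q'_j,a_j)$.*

PROOF. We distribute $\Phi$ among the jobs. Each job pays for its own energy. The charge of $\beta m$ per unit of time is split equally when all processors are busy. Otherwise it goes to the running job of $K$, which exists by Lemma 1. A unit of work of job $j$ then pays as follows.

- If all processors are busy, it pays $g(1,1)=1\le a_j^\beta$.
- If $j$ runs alone and $m>1$, then $j\in K$ and it pays $g(m,m)=a_j^\beta$.
- If the moment is mixed and $j\in K$, then $p_j=q'_j$ and it pays $g(q'_j,a_j)$.
- If the moment is mixed and $j\notin K$, then $p_j\le q'_j+1$ and, by (2), it pays

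$$(1-\beta)p_j^\beta\le(1-\beta)\,g(q'_j,q'_j+1)=g(q'_j,1)-\beta^2(q'_j)^{\beta-1}\le g(q'_j,a_j)-\frac{\beta^2}m .$$

If no moment is mixed, the first two cases and (3) give $\Phi\le D(a)\le H$.

Otherwise, consider the first mixed moment. Before it, jobs that run together have equal speeds, and jobs start only at time $0$ or at completions. By induction over the completions, all remaining works at this moment are integers. Speeds lie in $[1,m]$, so no job completes for another $\frac1m$ units of time. Of the two or more running jobs only one is in $K$. Thus at least $\frac1m$ units of work fall under the last case, and together they save at least $\delta$. All other work pays at most $g(q'_j,a_j)$ per unit, by (2). □

**THEOREM 2.** *For $P(s)=s^\alpha$, a common release date and integer works of sum $W$, Algorithm 3 is a $(2-\frac1m)$-approximation algorithm. For fixed $\alpha$, it uses $O(m\log(2mW))$ rounds of list scheduling.*

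PROOF. Suppose that every round has cost greater than $H$, and put $S=H+\delta$. By Lemma 4, every round satisfies

$$S\le\sum_jw_j\,g(q'_j,a_j)\le mW,$$

where the second inequality holds because $g\le m$ on $[1,m]^2$. Since $g$ is affine in its second argument, (2) gives

$$D(q')=\Bigl(1-\frac1m\Bigr)\sum_jw_j\,g(q'_j,q_j)+\frac1m\sum_jw_j\,g(q'_j,a_j)\ge\Bigl(1-\frac1m\Bigr)D(q)+\frac Sm .$$

That is, $S-D(q')\le(1-\frac1m)(S-D(q))$. The gap $S-D(q)$ is initially less than $mW$, so after $N$ rounds it is less than $mWe^{-N/m}\le\delta$. Then $D(q)>H$, contradicting (3). Hence some round has cost at most $H$, as required. □

## 4. CONCLUSIONS

Corollary 1 and Theorem 2 give the two approximation ratios of [1] for speed scaling with precedence constraints, with list scheduling as the only subroutine. Theorem 1 also lowers the ratio for arbitrary release dates to $2-\frac1m+\varepsilon$. We do not know whether an equally simple iteration removes the $\varepsilon$ in that case.

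Our explicit formulas rely on the power function $s^\alpha$, for which the theorem of [1] is stated. Convex programming also handles other convex power functions [1, 2], and the proofs above do not cover that extension.
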